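# Instance-Optimal Transfer Learning for Multilayer Networks via Node-wise Refitting

Claude

*Autonomous unpublished manuscript*

## Abstract

Transfer methods for multilayer networks either assume a form for what the layers share or compete only with weighted averages of given predictions. We show that one method can compete with all methods. In the latent space model with at least polylogarithmic degrees, our procedure receives only fitted models from the auxiliary layers, allows different node sets, and assumes no relation between layers. On every network, its risk is at most $1+o(1)$ times that of the best method that ignores node labels, plus a remainder. This holds even if the competing method sees all raw data and is tuned to the true parameters. The remainder is governed by the number of distinguishable user types and is sharp up to logarithms. For randomly sampled users we also match the Bayes oracle, including in dense networks, and obtain an exact formula for the value of non-overlapping users. When raw data are available, a related guarantee holds with no latent space model and no degree condition.

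## 1 Introduction

### 1.1 Background and Motivation

Links on one platform can often be predicted better by using the networks that its users form elsewhere. However, the relation between the layers is rarely known, and their owners rarely release raw edges. Qiu and Zhang (2025) address both difficulties by averaging the predictions of separately fitted layers, with weights chosen by edge cross-validation. They prove that the weights converge. They also prove that their average is asymptotically as good as the best weighted average when all such averages are far from the truth. Three questions remain.

- First, weighted averages are a narrow benchmark. A layer with the same latent positions as the target but a different connection matrix is highly informative, yet its predictions may be useless. Can a method compete with every way of using the layers?
- Second, how much is lost by having neither the raw data nor knowledge of the shared structure?
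- Third, platforms have different users. Qiu and Zhang leave open how to exploit those who do not overlap.

We answer all three with one procedure. Its main step ties together target users whose fitted vectors nearly agree in every layer, and refits the target model with these ties.

### 1.2 Literature Review and Challenges

Sharp results for multilayer latent space models assume a specified linear shared structure on a common node set. Such models include those of Zhang, Xue and Zhu (2020) and MacDonald, Levina and Zhu (2022). Liu, Xu and Zhang (2026) and Xie and Huang (2026) derive limit distributions, and the latter establish vertex-level oracle efficiency in dense networks. Jalan et al. (2024) allow different graphons on common latent variables, with the target observed on a subset of nodes. They obtain convergence rates, but not optimal constants.

Our benchmark comes from compound decision theory (Robbins, 1951). For independent observations, permutation-invariant oracles have been compared with coordinate-wise rules by Hannan and Robbins (1955), Greenshtein and Ritov (2009) and Han and Niles-Weed (2024). Zhong, Su and Fan (2022) and Nandy and Ma (2024) apply empirical Bayes to spiked matrices with a fixed prior.

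Networks raise two further challenges. Each observation involves two unknown parameters. Moreover, successful transfer can make the optimal risk far smaller than the target-only risk, so the comparison must be multiplicative.

We borrow several devices: one-step estimation of latent positions (Xie and Xu, 2023), edge validation (Li, Levina and Zhu, 2020), learning a denoiser from held-out data (Ignatiadis et al., 2023), complexity penalties (Barron and Cover, 1991), and the chain-rule analysis of Bayes mixtures (Yang and Barron, 1999).

### 1.3 Our Contributions and Overview

(1) We prove an oracle inequality with leading constant $1+o(1)$ against all label-invariant methods, at every parameter value. The key fact is that users with nearly equal fitted vectors are almost exchangeable, even given all raw data and all other positions. (2) We show that the remainder is sharp up to logarithms. (3) We prove the analogous result against the Bayes oracle and compute the value of non-overlapping users. (4) We give a model-free counterpart that uses raw data.

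Section 2 describes the procedure, Section 3 states the results, and Section 4 discusses their limits. All proofs are in the supplementary material at the end.

## 2 Methods

There are $n$ users and a fixed number $R$ of layers. Layer 1 is the target. Layer $r$ has node set $V_r\subset[n]$ of size $n_r$, and $S_i=\{r:i\in V_r\}$ is the membership pattern of user $i$.

The edges $A_{r,ij}=A_{r,ji}$ are independent, with densities proportional to $\exp\{y\Theta_{r,ij}-b_r(\Theta_{r,ij})\}$, where
$$
\Theta_{r,ij}=x_{r,i}^\top J_rx_{r,j},\qquad x_{r,i}\in\mathbb R^{d_r},\qquad J_r=\operatorname{diag}(1,\dots,1,-1,\dots,-1).
$$
The working model $\alpha_i+\alpha_j+U_i^\top\Lambda U_j$ of Qiu and Zhang has this form with two extra coordinates. The dimensions and signatures are unknown. No relation between the vectors $x_{1,i},\dots,x_{R,i}$ is assumed.

Each pair in layer $r$ is observed independently with known probability $\pi_r$, and $o_{r,ij}$ is its indicator. Let $\rho_r\le1$ be the scale of $b_r''$, specified in (C1) below. Put
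$$
D_r=n_r\pi_r\rho_r,\qquad \sigma_r=D_r^{-1/2},\qquad L=\lceil(\log n)^2\rceil,\qquad \eta=L^{-7}.
$$
For binary edges, $D_r$ is the order of the observed degree. With $P_{ij}=b_1'(\Theta_{1,ij})$, the loss is
$$
\mathcal L(\widehat P)=\frac1{n_1^2\rho_1^2}\sum_{i\ne j\in V_1}(\widehat P_{ij}-P_{ij})^2 .
$$
Fitting the target alone gives risk of order $1/D_1$.

**Local fits.** The target assigns each pair to a validation set $\mathcal V$ with probability $\eta$. Each layer then computes fitted positions $z_{r,i}$ by a pilot estimator and one Fisher scoring step (Section A.1), without using $\mathcal V$. The auxiliary layers send only these positions and their fitted signatures. From them the target computes
$$
\widehat I_{r,i}=\pi_r\sum_{j\in V_r}b_r''(z_{r,i}^\top J_rz_{r,j})\,J_rz_{r,j}z_{r,j}^\top J_r,
$$
$$
q_i(y)=-\frac12\sum_{r\in S_i}(y_r-z_{r,i})^\top\widehat I_{r,i}(y_r-z_{r,i}).
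$$
Let $\mathcal B_i(t)=\{y:|y_r-z_{r,i}|\le t\sigma_rL\text{ for all }r\in S_i\}$.

**Candidates.** A candidate is a list $m=(m_i)_{i\in V_1}$ with $|m_i-z_{1,i}|\le\sigma_1L$. It predicts $P^m_{ij}=b_1'(m_i^\top J_1m_j)$. Arguments of $b_r$ are always truncated to the interval in (C1). There are three families.

- (a) *Target only:* $m_i=z_{1,i}$.
- (b) *Tied positions.* Two target users are in the same *cell* if they have the same pattern and, in each of their layers $r$, their fitted positions lie in the same grid cube of side $\sigma_r/L^3$. This family contains all candidates that are constant on cells and have entries in $n^{-3}\mathbb Z$.
- (c) *Population rules (optional).* Fix a countable dictionary of laws $H=(H_S)_S$, with code lengths satisfying $\sum_He^{-\ell(H)}\le1$. Take $H$ and linear maps $T'=(T'_r)$ with entries in $n^{-3}\mathbb Z\cap[-L,L]$. Reweight the law of $y=T'x'$, where $x'\sim H_{S_i}$, by $e^{q_i(y)}1\{y\in\mathcal B_i(1)\}$. Let $m_i$ be the resulting mean of $y_1$, or $z_{1,i}$ if this is undefined.

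Let $\widehat K$ be the number of nonempty cells. Give the three families the code lengths $\ell(m)=C$, $C\widehat K\log n$ and $\ell(H)+C\log n$, with $C$ large enough that $\sum_me^{-\ell(m)}\le1$.

**Algorithm 1 (Transfer-NW).**

1. Fit every layer locally, and send the auxiliary fits to the target.
2. Form the candidates (a)–(c).
3. Choose $\widehat m$ to minimize $CV(m)+L\rho_1\ell(m)$, where
$$
CV(m)=\sum_{\{i,j\}\in\mathcal V}o_{1,ij}(A_{1,ij}-P^m_{ij})^2 .
$$
4. Return $\widehat P=P^{\widehat m}$.

Each step is applied after a uniformly random relabeling of the nodes involved, so the algorithm does not depend on their names.

## 3 Theoretical Results

We use the following conditions, with fixed positive $c_0,C_0,d_0$.

- **(C1)** The functions $b_r$ are known. On $[-C_0^2-1,C_0^2+1]$ they satisfy $c_0\rho_r\le b_r''\le C_0\rho_r$ and $|b_r'''|\le C_0\rho_r$.
- **(C2)** $1\le d_r\le d_0$, $|x_{r,i}|\le C_0$, and $\sum_{i\in V_r}x_{r,i}x_{r,i}^\top\succeq c_0n_rI$.
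- **(C3)** $D_r\ge L^{25}$ for every $r$.

Constants $c,C$ depend only on $c_0,C_0,d_0,R$, and $n$ is assumed large.

**Remark 3.1.** Condition (C1) covers Gaussian edges, Poisson edges with mean $\rho e^\theta$, and binary edges with odds $\rho e^\theta$. Each condition concerns one layer at a time. The sizes, degrees and overlaps may differ arbitrarily.

### 3.1 Theoretical Properties under Fixed Latent Positions

Call a procedure *label-invariant* if relabeling the users, by any permutation that preserves every $V_r$, relabels its output in distribution. This includes the methods of Qiu and Zhang, joint likelihood methods and similarity methods. For a configuration $\mathbf x=(x_{r,i})$, define
$$
\mathcal R^*(\mathbf x)=\inf_{\widetilde P}\ \mathbb E_{\mathbf x}\,\mathcal L(\widetilde P).
$$
The infimum is over all label-invariant procedures with access to the raw data of all layers. It is taken separately for each $\mathbf x$, so the oracle knows every parameter and lacks only the assignment of positions to users.

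Define the *type* of a target user as the pattern $S_i$ together with the grid cubes of side $\sigma_r$ containing $x_{r,i}$, for $r\in S_i$. Let $K(\mathbf x)$ be the number of types present.

**Theorem 1.** *Under (C1)–(C3), for every configuration $\mathbf x$,*
$$
\mathbb E_{\mathbf x}\,\mathcal L(\widehat P)\le\Big(1+\frac CL\Big)\mathcal R^*(\mathbf x)+L^C\,\frac{K(\mathbf x)}{n_1D_1}.
$$

**Remark 3.2.** The remainder is $o(1/D_1)$ as soon as $K(\mathbf x)\le n_1/L^{C+1}$. We always have $K(\mathbf x)\le C\prod_rD_r^{d_r/2}$. Thus, if $n_1\ge n^c$ and the degrees are $n^{o(1)}$, the conclusion needs no further assumption. If the positions of all layers lie on a $k$-dimensional Lipschitz surface and all $D_r\asymp D$, then $K(\mathbf x)=O(D^{k/2})$.

The next theorem shows that no procedure has a substantially smaller remainder, even with raw data.

**Theorem 2.** *Assume (C1) and (C3), with $c_0\le1$, $C_0\ge3$ and $V_r=[n]$. Let $1\le K\le\min\{n,\prod_r\lfloor\sqrt{D_r}/L\rfloor\}$. There is a family of rank-one configurations satisfying (C2), $K(\mathbf x)\le K$ and $\mathcal R^*(\mathbf x)\le n^{-10}$, over which every procedure satisfies*
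$$
\max_{\mathbf x}\ \mathbb E_{\mathbf x}\,\mathcal L(\widetilde P)\ge\frac{cK}{nD_1}.
$$

### 3.2 Theoretical Properties under Random Latent Positions

In dense networks with continuous positions, $K(\mathbf x)$ is typically of order $n_1$, and the preceding oracle can recognize individuals. The natural benchmark is then an oracle that knows the population. We replace (C2) by the following condition.

- **(C4)** The vectors $x_i=(x_{r,i})_{r\in S_i}$ are independent with laws $G_{S_i}$. They satisfy $d_r\le d_0$, $|x_{r,i}|\le C_0$ and $\mathbb E\,x_{r,i}x_{r,i}^\top\succeq2c_0I$.

The laws $G=(G_S)$ may be singular and may depend on $n$. Let $\mathcal R_B(G)$ be the Bayes risk of an oracle that knows $G$ and sees all raw data.

Say that $H$ is *$\varepsilon$-close* to $G$ if each $G_S$ can be coupled with $H_S$ so that, almost surely, $|x_1-x_1'|\le\varepsilon$ and $|x_r-x_r'|\le\sigma_r/L^3$ for all coordinates present.

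**Theorem 3.** *Under (C1), (C3) and (C4), for every dictionary element $H$ that is $\varepsilon$-close to $G$,*
$$
\mathbb E\,\mathcal L(\widehat P)\le\Big(1+\frac CL\Big)\mathcal R_B(G)+L^C\Big\{\varepsilon^2+\frac{\ell(H)+1}{n_1D_1}\Big\}.
$$

For an explicit case, let $x_{r,i}=f_r(u_i)$ with $u_i$ independent and uniform on $[0,1]^k$. Suppose that the unknown maps $f_r$ are uniformly bi-Lipschitz and lie in a fixed Hölder ball of order $s\ge2$. Let the dictionary consist of the laws generated by $2^{-j}$-nets of this ball, $j\ge1$. With $\theta_r=f_r(u)^\top J_rf_r(u')$ and $g_r=\nabla_u\theta_r$, set
$$
F_r(u)=\rho_r^{-1}\int b_r''(\theta_r)\,g_rg_r^\top\,du',\qquad W(u)=\rho_1^{-2}\int b_1''(\theta_1)^2\,g_1g_1^\top\,du'.
$$

**Corollary 1.** *In this setting, assume (C1), (C3), (C4) and $n_1D_1\ge L^{C'}(\max_rD_r)^{1+k/(2s)}$, for a sufficiently large constant $C'$. Then $\mathbb E\,\mathcal L(\widehat P)$ and $\mathcal R_B(G)$ both equal*
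$$
\frac{2+o(1)}{n_1}\sum_{i\in V_1}\int\operatorname{tr}\Big[W(u)\Big\{\sum_{r\in S_i}D_rF_r(u)\Big\}^{-1}\Big]du .
$$

**Remark 3.3.** The factor $D_r=n_r\pi_r\rho_r$ counts all users of platform $r$. Per observed pair, a non-overlapping user is therefore worth exactly as much as an overlapping one for locating the shared users. Target users who belong to no other layer gain nothing to first order.

For dense layers of comparable size, the condition of the corollary holds whenever $s>k/2$. The formula also applies to layers that are non-informative in the sense of Qiu and Zhang, such as a layer with $f_2=2f_1$.

### 3.3 Theoretical Properties under the Absence of a Latent Space Model

Now let the $\Theta_r$ be arbitrary symmetric matrices with entries bounded by $C_0^2$. Let $\mathcal R^\circ$ denote the link prediction risk, that is, $\mathbb E\mathcal L$ when each pair is predicted with its own target entry removed from the data. Let $\mathcal R^{\circ*}_t(\Theta)$ be its infimum over label-invariant procedures when the target is observed at rate $t$.

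**Theorem 4.** *Assume only (C1). For each $\tau\in(0,1)$ there is a procedure, using raw data, such that for every $\Theta$,*
$$
\mathcal R^\circ\le\mathcal R^{\circ*}_{(1-\tau)\pi_1}(\Theta)+\frac C{\tau n_1D_1}\min_{K,B}\Big\{K^2\log n+\sum_r\pi_r\rho_r\|\Theta_r-B_r\|_F^2\Big\}.
$$
*The minimum is over matrices $B_r$ that are block-constant for a common partition of the users into $K$ classes.*

**Remark 3.4.** Oracle inequalities for graphon estimation contain a clustering term of order $\log K/D$ (Gao, Lu and Zhou, 2015; Klopp, Tsybakov and Verzelen, 2017). Theorem 4 replaces it by the optimal risk of the instance, with constant one. For any fixed bounded multilayer graphon with $n_r\asymp n$ and $D_r\asymp1$, approximation by step functions shows that the expected remainder tends to zero.

## 4 Discussion and Conclusions

In latent space networks, lacking the raw auxiliary data and knowledge of the shared structure costs a factor $1+o(1)$ and an additive learning term. Theorem 2 shows that this term is unavoidable even with raw data. Optimal transfer is node-wise: it replaces each target position by a function of that user's fitted positions in all layers.

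Our results concern statistical risk. We do not prove that the optimizations run in polynomial time, and we report no numerical experiments. The logarithmic powers have not been optimized. Sharing fitted positions is not a formal privacy guarantee. Theorem 4 allows bounded degrees, but it uses raw data and compares with a slightly lower observation rate.

## Supplementary Material: Proofs

"With high probability" means with probability $1-O(n^{-k})$ for every $k$. The losses of our procedure are bounded, so exceptional events contribute $O(n^{-10})$. We drop the layer index when it is clear, and write $N=n_r$ and $\epsilon_{ij}=A_{ij}-b'(\Theta_{ij})$.

By (C1), $\mathbb Ee^{t\epsilon_{ij}}\le e^{C\rho t^2}$ for $|t|\le1$. Hence $\mathbb E|o_{ij}\epsilon_{ij}|^k\le\pi\rho\,k!\,C^k$ for $k\ge2$.

We use Bernstein's inequality in the following form (Tropp, 2012, Theorem 6.2). Suppose that independent centered symmetric $N\times N$ matrices satisfy $\mathbb E(\pm Z_l)^k\preceq k!\,a^{k-2}V_l$ for $k\ge2$. Then, with high probability,
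$$
\Big\|\sum_lZ_l\Big\|_{op}\lesssim\Big(L\Big\|\sum_lV_l\Big\|_{op}\Big)^{1/2}+aL.
$$

### A.1 The Local Fit

Give each pair an independent label: "1", "2" or "validation" with probability $\eta$ each, and "main" otherwise.

Let $\mathcal T$ be the set of symmetric matrices of rank between 1 and $d_0$, with entries bounded by $C_0^2$ and nonzero eigenvalues at least $c_0N$ in modulus. It contains $\Theta$. The eigendecomposition of any member gives a factorization $XJX^\top$ with bounded rows and $X^\top X\asymp NI$.

Let $M(\Theta)$ have entries $\{b'(\Theta_{ij})-b'(0)\}/\rho$. Let $M^\circ(\Theta)$ be the same matrix with the diagonal and the label-1 pairs set to zero. For $l=1,2$, let $Y^{(l)}$ have entries $o_{ij}\{A_{ij}-b'(0)\}/(\eta\pi\rho)$ on the label-$l$ pairs, and zero elsewhere. Choose
$$
\Theta'=X'J'X'^\top\in\arg\min_{\widetilde\Theta\in\mathcal T}\|Y^{(1)}-M(\widetilde\Theta)\|_{op},
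$$
$$
\widehat\Theta=\widehat XJ\widehat X^\top\in\arg\min_{\widetilde\Theta\in\mathcal T}\Big[\|\widetilde\Theta-\Theta'\|_F+\big\|\{(1-\eta)Y^{(2)}-M^\circ(\widetilde\Theta)\}X'\big\|_{\max}\Big].
$$

Let $\mathcal I$ be the operator on $h\in\mathbb R^{N\times d}$ with quadratic form
$$
\pi\sum_{i<j}b''(\widehat\Theta_{ij})(\widehat x_j^\top h_i+\widehat x_i^\top h_j)^2.
$$
Let $\Pi$ be the orthogonal projection onto $\{\widehat XE:E^\top=-E\}$, and put $\Omega=\mathcal I+D\Pi$. The fitted positions are the rows of
$$
Z=\widehat X+(\Omega^{-1}U)J,\qquad U_i=\sum_{j:\,\{i,j\}\text{ main}}o_{ij}\{A_{ij}-b'(\widehat\Theta_{ij})\}\widehat x_j .
$$

**Lemma 1.** *With high probability the fit has the correct dimension and signature. Moreover, there is a matrix $T$ with $T^\top JT=J$ and $\|T\|\le C$ such that, with $\tilde x_i=Tx_i$, uniformly in $i$,*
$$
z_i=\tilde x_i+I_i^{-1}s_i+O(\sigma/L^3),
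$$
*where $s_i=\sum_{j\ne i}o_{ij}\epsilon_{ij}J\tilde x_j$ and $I_i=\pi\sum_{j\ne i}b''(\Theta_{ij})J\tilde x_j\tilde x_j^\top J$. In particular, $|z_i-\tilde x_i|\lesssim\sigma\sqrt L$.*

*Proof.* Put $\delta=\sqrt{L/(\eta D)}=\sigma L^4$. All bounds below hold with high probability. Each node has $O(\eta N)$ pairs that are not main.

*Step 1: the pilot.* Bernstein's inequality gives $\|Y^{(1)}-M(\Theta)\|_{op}\lesssim N\delta$. By monotonicity of $b'$ and the rank bound,
$$
\|\Theta'-\Theta\|_F^2\lesssim\langle M(\Theta')-M(\Theta),\Theta'-\Theta\rangle\lesssim N\delta\,\|\Theta'-\Theta\|_F .
$$
Given the label-1 data, $(1-\eta)Y^{(2)}$ has mean $M^\circ(\Theta)$. The second criterion is therefore $O(N\delta)$ at $\Theta$, and so also at $\widehat\Theta$. By Weyl's inequality, $\widehat\Theta$ has the rank and signature of $\Theta$.

Each row of $\widetilde\Theta\in\{\Theta,\widehat\Theta\}$ equals $\widetilde\Theta v$ for some $v$ with $|v|\lesssim N^{-1/2}$, and so lies within $O(\delta\sqrt N)$ of $\Theta'v$. Thus a row of $\widehat\Theta-\Theta$ can be written $\Delta=X'a+e$ with $|e|\lesssim\delta\sqrt N$.

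The corresponding row of $M^\circ(\widehat\Theta)-M^\circ(\Theta)$ has entries $w_j\Delta_j$. Here $w_j\asymp1$, except for $O(\eta N)$ indices where $w_j=0$. Its inner product with $X'a$ is at least $cN|a|^2-CN\delta|a|$, and is at most $CN\delta|a|$ by the second criterion. Hence $|a|\lesssim\delta$ and $|\Delta|\lesssim\delta\sqrt N$.

*Step 2: alignment.* Let $\Gamma=\widehat X^\top\widehat X/N$ and $Q=\widehat X(N\Gamma)^{-1}$. By Step 1, $\Theta Q=\widehat XJ+O(\delta)$ entrywise, and $B:=Q^\top\Theta Q=J+O(\delta)$. Since the ranks agree, $\Theta=\Theta QB^{-1}Q^\top\Theta$.

We seek $Y$ with $\Gamma Y$ symmetric and $Y+Y^\top+YJY^\top=B-J$. Write $Y=\Gamma^{-1}E$ with $E$ symmetric. The linear part $E\mapsto\Gamma^{-1}E+E\Gamma^{-1}$ has a bounded inverse, so the contraction principle gives a solution $Y=O(\delta)$. Set
$$
\widetilde X=\Theta QB^{-1}(I+YJ),\qquad h=(\widetilde X-\widehat X)J.
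$$
Then $\widetilde XJ\widetilde X^\top=\Theta$ and $\|h\|_{\max}\lesssim\delta$. Also, $\widehat X^\top h=N\Gamma Y$ is symmetric, so $\Pi h=0$. The two factorizations of $\Theta$ are related by $\widetilde X=XT^\top$, with $T$ as claimed. Finally,
$$
\Theta_{ij}-\widehat\Theta_{ij}=\widehat x_j^\top h_i+\widehat x_i^\top h_j+h_i^\top Jh_j .
$$

*Step 3: the information matrix.* The operator $\mathcal I$ vanishes on the range of $\Pi$. If $\Pi g=0$, then $\widehat X^\top g$ is symmetric, so
$$
\|\widehat Xg^\top+g\widehat X^\top\|_F^2\ge2\|\widehat Xg^\top\|_F^2\gtrsim N\|g\|_F^2.
$$
The diagonal entries contribute only $O(\|g\|_F^2)$. Hence $\Omega\succeq cDI$.

Write $\Omega/D=\Lambda+E$, where $\Lambda$ is block diagonal with blocks $(\pi/D)\sum_{j\ne i}b''(\widehat\Theta_{ij})\widehat x_j\widehat x_j^\top\succeq cI$. The entries of $E$ are $O(1/N)$. The identity
$$
(\Lambda+E)^{-1}-\Lambda^{-1}=-\Lambda^{-1}E\Lambda^{-1}+\Lambda^{-1}E(\Lambda+E)^{-1}E\Lambda^{-1}
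$$
shows that $\Omega^{-1}-(D\Lambda)^{-1}$ has entries $O(1/(ND))$. In particular, $\Omega^{-1}$ has absolute row sums $O(1/D)$.

*Step 4: the scoring step.* Condition on the labels and the pilot, and let $U_i^\circ=\sum_{j:\,\text{main}}o_{ij}\epsilon_{ij}\tilde x_j$. Taylor expansion and Bernstein's inequality give, entrywise,
$$
U=\Omega h+U^\circ+O\big(D\delta^2+\eta D\delta+\delta\sqrt{DL}\big)=\Omega h+U^\circ+O(\sqrt D/L^3).
$$
By Step 3 and Bernstein's inequality, $\{\Omega^{-1}-(D\Lambda)^{-1}\}U^\circ=O(\sqrt{L/(ND)})$.

Next, apply Bernstein's inequality to the omitted pairs in the original coordinates $x_j$, and multiply by $T$. This gives $U_i^\circ=Js_i+O(\sqrt{\eta DL})$, where $\sqrt{\eta DL}=\sqrt D/L^3$. Since $D\Lambda_i=JI_iJ+O(D\delta)$ and $|s_i|\lesssim\sqrt{DL}$, the lemma follows. ∎

### A.2 The Likelihood Near the Fit

Use the coordinates $\tilde x_{r,i}=T_rx_{r,i}$, which leave the likelihood unchanged.

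**Lemma 2.** *With high probability the following holds for every set $U$ of at most $2L$ users and all $y_i\in\mathcal B_i(2)$, $i\in U$. Replacing $\tilde x_i$ by $y_i$ for $i\in U$ changes the log-likelihood of all raw data by*
$$
\sum_{i\in U}\{q_i(y_i)-q_i(\tilde x_i)\}+O(1/L).
$$

*Proof.* Work in one layer. With high probability, $|\epsilon_{ij}|\le L$ and $\rho\sum_jo_{ij}\lesssim D$ for all $i,j$. Moreover, the observed information of each node is within $O(\sqrt{DL})$ of $I_i$.

Moving a single user by $\Delta=O(\sigma L)$ then changes the log-likelihood by
$$
s_i^\top\Delta-\tfrac12\Delta^\top I_i\Delta+O\big(\sqrt{DL}\,\sigma^2L^2+D\sigma^3L^3\big).
$$
By Lemma 1, $s_i=I_i(z_i-\tilde x_i)+O(\sqrt D/L^3)$ and $\widehat I_i=I_i+O(\sqrt{DL})$. The change therefore equals this layer's part of $q_i(y_i)-q_i(\tilde x_i)$, up to $O(L^{-2})$.

If both endpoints of a pair move, its contribution differs from the sum of the two single-user contributions by $O(L\cdot\sigma^2L^2)$. There are $O(L^2)$ such pairs. Summing over users, pairs and layers proves the claim. ∎

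### A.3 Validation

**Lemma 3.** *With high probability, every candidate $m$ satisfies*
$$
\mathcal L(\widehat P)\le(1+C/L)\,\mathcal L(P^m)+L^C\{\ell(m)+1\}/(n_1D_1).
$$

*Proof.* Condition on the labels and on all data outside $\mathcal V$. This fixes the candidates. By Lemma 1, we may assume that $d_{ij}=P^m_{ij}-P_{ij}=O(\rho\sigma L)$ for all of them.

Put $Q(m)=\pi\sum_{\mathcal V}d_{ij}^2$ and $CV_0=\sum_{\mathcal V}o_{ij}\epsilon_{ij}^2$. Then $CV(m)-CV_0$ is a sum of independent terms $\xi=o(d^2-2\epsilon d)$. For $\lambda=1/(L\rho)$, each term satisfies
$$
\mathbb Ee^{\pm\lambda\xi}\le\exp(\pm\lambda\pi d^2+C\lambda^2\pi\rho d^2).
$$
Chernoff's bound and $\sum_me^{-\ell(m)}\le1$ give, simultaneously for all $m$,
$$
|CV(m)-CV_0-Q(m)|\le(C/L)Q(m)+L\rho\{\ell(m)+L\}.
$$
Hence $Q(\widehat m)\le(1+C/L)Q(m)+CL\rho\{\ell(m)+L\}$.

It remains to compare $Q$ with $\mathcal L$. Let $\beta_{ij}=b''(\Theta_{ij})^2/\rho^2$. The matrix with off-diagonal entries $(1\{\{i,j\}\in\mathcal V\}-\eta)\beta_{ij}$ and zero diagonal has operator norm $O(\sqrt{\eta NL})$ with high probability.

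For any candidate, $\Delta_{ij}=m_i^\top Jm_j-\Theta_{ij}$ defines a matrix of bounded rank with entries $O(\sigma L)$, and $d_{ij}^2=\rho^2\beta_{ij}\Delta_{ij}^2\{1+O(\sigma L)\}$. The matrix $(\Delta_{ij}^2)$ also has bounded rank, so its nuclear norm is $O(\sigma L\|\Delta\|_F)$. In addition, $\|\Delta\|_F^2\lesssim N^2\mathcal L(P^m)+N\sigma^2L^2$.

Duality of the operator and nuclear norms now yields, for all candidates,
$$
\Big|\frac{2Q(m)}{\eta\pi\rho^2N^2}-\mathcal L(P^m)\Big|\le\frac CL\,\mathcal L(P^m)+\frac{L^C}{ND}.
$$
Combining the two comparisons proves the lemma. ∎

We also need a plug-in bound. Let $y,y'$ be independent bounded random vectors, each supported in a set of diameter $O(\sigma_1L)$. Put $\theta=y^\top J_1y'$, so that $\mathbb E\theta=(\mathbb Ey)^\top J_1\mathbb Ey'$. If $\theta$ takes values in the interval of (C1), then
$$
|\mathbb Eb_1'(\theta)-b_1'(\mathbb E\theta)|\lesssim\rho_1\operatorname{Var}\theta\lesssim\sigma_1L\,\{\operatorname{Var}b_1'(\theta)\}^{1/2}.\tag{A1}
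$$

### A.4 Proof of Theorem 1

Assign the positions of $\mathbf x$ to the users by a uniformly random permutation that preserves the patterns. This does not change the risk of any label-invariant procedure, including ours. Let $\mathcal E$ be the event on which Lemmas 1 and 2 hold.

For cells $a,b$, draw $y$ and $y'$ independently and uniformly from the true target positions $\tilde x_{1,i}$ in $a$ and in $b$. Define
$$
v_{ab}=\operatorname{Var}b_1'(y^\top J_1y'),\qquad V=\frac1{n_1^2\rho_1^2}\sum_{a,b}|a||b|\,v_{ab}.
$$
On $\mathcal E$, the positions within a cell have diameter $O(\sigma_1\sqrt L)$. Also $\widehat K\le L^CK(\mathbf x)$ on $\mathcal E$, since the users of one type occupy at most $L^C$ cells.

*Upper bound.* On $\mathcal E$, the rounded cell means of the true positions form a candidate in family (b). By (A1), its loss is at most $(1+C/L)V+O(n^{-3})$. Lemma 3 gives
$$
\mathbb E\mathcal L(\widehat P)\le(1+C/L)\,\mathbb E(V1_{\mathcal E})+L^CK(\mathbf x)/(n_1D_1).\tag{A2}
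$$

*Lower bound.* Split each cell uniformly at random into groups of size $L$, leaving fewer than $L$ users over. Fix two distinct groups $U,U'$. Reveal to the competing procedure the raw data, our fits, the groups, all positions outside $U\cup U'$, and the unordered lists of positions in $U$ and in $U'$. The posterior on the $(L!)^2$ remaining arrangements is proportional to their likelihoods.

Suppose that $\mathcal E$ holds and that $i,i'$ share a cell. Then $|z_{r,i}-z_{r,i'}|\lesssim\sigma_r/L^3$ and $\|\widehat I_{r,i}-\widehat I_{r,i'}\|\lesssim D_r\sigma_r/L^3$. Therefore $|q_i-q_{i'}|\lesssim L^{-2}$ on $\mathcal B_i(2)$. By Lemma 2, all arrangements have the same likelihood up to a factor $1+O(1/L)$.

This last property is determined by the revealed information. Whenever it holds, the posterior expected value of $\sum_{i\in U,j\in U'}(\widetilde P_{ij}-P_{ij})^2$ is at least $(1-C/L)L^2v_{UU'}$, for any $\widetilde P$. Here $v_{UU'}$ is the variance of $P_{ij}$ over a uniform pair in $U\times U'$. Hence
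$$
\mathcal R^*(\mathbf x)\ge\frac{1-C/L}{n_1^2\rho_1^2}\ \mathbb E\Big[1_{\mathcal E}\sum_{U\ne U'}L^2v_{UU'}\Big].
$$

Now average over the splitting, with $U\subset a$ and $U'\subset b$. Write $v_{UU'}$ as the mean of $\frac12(P_{ij}-P_{i'j'})^2$ over $i,i'\in U$ and $j,j'\in U'$, and keep only the terms with $i\ne i'$ and $j\ne j'$. These form a fraction $(1-1/L)^2$ of all terms.

After averaging, the four users are a uniform quadruple of distinct users from $a,a,b,b$. This law is within $O(1/|a|+1/|b|)$ in total variation of sampling with replacement. On $\mathcal E$ the integrand is $O(\rho_1^2\sigma_1^2L)$. So the average of $v_{UU'}$ is at least
$$
(1-2/L)\,v_{ab}-C\rho_1^2\sigma_1^2L\,(1/|a|+1/|b|).
$$
Pairs of distinct groups cover all but $O\{L(|a|+|b|)\}$ pairs of $a\times b$. Summing over $a,b$ gives
$$
\mathcal R^*(\mathbf x)\ge(1-C/L)\,\mathbb E(V1_{\mathcal E})-L^CK(\mathbf x)/(n_1D_1).
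$$
Together with (A2), this proves the theorem. ∎

### A.5 Proof of Theorem 2

In layer $r$, take the grid $\{1+t\sigma_rL:1\le t\le\lfloor1/(\sigma_rL)\rfloor\}$. Choose $K$ distinct tuples from the product of these grids. Assign between $n/(2K)$ and $2n/K$ users to each tuple.

For $\omega\in\{-1,1\}^K$, shift the target coordinate of tuple $a$ by $\gamma\omega_a$, where $\gamma=c\sqrt{K/(nD_1)}\le c\sigma_1$. With $J_r=1$, these configurations satisfy (C2) and have at most $K$ types.

The centered degree $\sum_jo_{ij}\{A_{ij}-b'(0)\}$ has a mean that increases with $x_i$ at rate at least $cD$, up to an $O(1)$ diagonal term. Its fluctuation is $O(\sqrt{DL})$ with high probability, whereas distinct grid points have means $\gtrsim\sqrt DL$ apart. An oracle knowing the list of positions therefore recovers every user's tuple from the degrees, and hence the target position. This procedure is label-invariant, so $\mathcal R^*\le n^{-10}$.

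For positive vectors $x,x'$ in this family,
$$
\|xx^\top-x'x'^\top\|_F^2\ge\tfrac12|x+x'|^2|x-x'|^2.
$$
Consequently, two sign vectors at Hamming distance $t$ give matrices $P$ whose squared distance, in the loss $\mathcal L$, is at least $c\gamma^2t/K$.

Changing one sign gives Kullback–Leibler divergence at most $C(n/K)D_1\gamma^2$, which is at most $1/2$ when the constant in $\gamma$ is small. By Pinsker's inequality, under the uniform prior on $\omega$ any estimate of a given sign errs with probability at least $1/4$. Rounding $\widetilde P$ to the nearest member of the family and summing over the signs, as in Assouad's lemma, gives risk at least $c\gamma^2$. ∎

### A.6 Proofs of Theorem 3 and Corollary 1

Under (C4), condition (C2) holds with high probability. For $i\ne j\in V_1$, let $\mu$ be the posterior of $(x_i,x_j)$ given the raw data, the fits and all other positions. Put $v_{ij}=\operatorname{Var}_\mu P_{ij}$. Additional information cannot increase the Bayes risk, so
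$$
\bar v:=\frac1{n_1^2\rho_1^2}\sum_{i\ne j}\mathbb Ev_{ij}\le\mathcal R_B(G).
$$

*Localization.* Redraw $(x_i,x_j)$ from $\mu$. The new configuration and the data have the same joint law as before. Lemma 1 therefore applies to the new configuration, with some maps $T_r^\dagger$. Comparing the two conclusions on the unchanged users gives $\|T_r^\dagger-T_r\|\lesssim\sigma_r\sqrt L$.

Thus the redrawn positions, transformed by $T$, lie in $\mathcal B_i(1/2)\times\mathcal B_j(1/2)$ with high probability. By Markov's inequality, with high probability $\mu$ puts mass at most $n^{-10}$ outside this set, for all $i,j$.

*Comparison of posteriors.* Choose $T'$ in the grid within $O(n^{-3})$ of $T$. Reweight the coupling $(x,x')$ of $G_{S_i}$ and $H_{S_i}$ by $e^{q_i(T'x')}1\{T'x'\in\mathcal B_i(1)\}$. Let $\nu_i$ be the resulting law of $x$.

By closeness, $d\nu_i/dG_{S_i}$ is proportional to $e^{q_i(Tx)+O(L^{-2})}\chi_i(x)$, with $0\le\chi_i\le1$. The function $\chi_i$ equals one when $Tx\in\mathcal B_i(1/2)$ and zero when $Tx\notin\mathcal B_i(2)$.

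By Lemma 2, the density of $\nu_i\otimes\nu_j$ with respect to $\mu$ is at most $1+C/L$ everywhere. It is at least $1-C/L$ outside a set of $\mu$-mass $n^{-10}$. Hence
$$
|\mathbb E_{\nu_i\otimes\nu_j}P_{ij}-\mathbb E_\mu P_{ij}|\lesssim\sqrt{v_{ij}}/L+\rho_1n^{-10},
$$
$$
\operatorname{Var}_{\nu_i\otimes\nu_j}P_{ij}=\{1+O(1/L)\}v_{ij}+O(\rho_1^2n^{-10}).\tag{A3}
$$

The candidate $m$ indexed by $(H,T')$ satisfies $|m_i-\mathbb E_{\nu_i}T_1x_1|\lesssim\varepsilon+n^{-3}$. With (A1), this gives
$$
|P^m_{ij}-\mathbb E_\mu P_{ij}|\lesssim\sqrt{v_{ij}}/L+\rho_1(\varepsilon+n^{-3}).
$$
Now use $(a+b)^2\le(1+1/L)a^2+(1+L)b^2$ and $\mathbb E(P_{ij}-\mathbb E_\mu P_{ij})^2=\mathbb Ev_{ij}$. Lemma 3 holds for all candidates simultaneously, so $T'$ may depend on the true configuration. We obtain
$$
\mathbb E\mathcal L(\widehat P)\le(1+C/L)\bar v+L^C\Big\{\varepsilon^2+\frac{\ell(H)+1}{n_1D_1}\Big\}.\tag{A4}
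$$
This proves Theorem 3. ∎

For Corollary 1, put $D_{\max}=\max_rD_r$. A Hölder ball of order $s$ on $[0,1]^k$ has uniform $\varepsilon$-nets of log-cardinality $O(\varepsilon^{-k/s})$ (Kolmogorov and Tikhomirov, 1959). Take $\varepsilon\asymp L^{-C_1}D_{\max}^{-1/2}$ with $C_1$ large. The remainder in (A4) is then $o(1/D_{\max})$. Since $\bar v\le\mathcal R_B(G)\le\mathbb E\mathcal L(\widehat P)$, it suffices to evaluate $\bar v$.

Apply (A3) with $H=G$ and $T'=T$, and let $D_{(i)}=\max_{r\in S_i}D_r$. The bi-Lipschitz condition confines $u$, under $\nu_i$, to a ball of radius $O(LD_{(i)}^{-1/2})$ about $u_i$. Linearizing the maps $f_r$ on this ball changes $q_i$ by $O(\max_r\sigma_rL^3)=o(1)$.

The resulting Gaussian in $u$ has precision $\{1+o(1)\}\sum_{r\in S_i}D_rF_r(u_i)\asymp D_{(i)}I$, and its center is within $O(\sqrt LD_{(i)}^{-1/2})$ of $u_i$. If $u_i$ is not within $O(LD_{(i)}^{-1/2})$ of the boundary, the support of $\nu_i$ contains a ball of radius $cLD_{(i)}^{-1/2}$ about $u_i$. The covariance $\Sigma_i$ of $u$ is then the inverse of this precision, up to $o(1/D_{(i)})$.

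Boundary users occur with probability $O(\sigma_1L)$ and have variance $O(L^2/D_{(i)})$, so they contribute $o(1/D_{(i)})$. For the other users, linearizing $P_{ij}$ gives
$$
\operatorname{Var}_{\nu_i\otimes\nu_j}P_{ij}=b_1''(\Theta_{1,ij})^2\big\{g_{ij}^\top\Sigma_ig_{ij}+g_{ji}^\top\Sigma_jg_{ji}\big\}+o\big(\rho_1^2/D_{(i)}+\rho_1^2/D_{(j)}\big),
$$
where $g_{ij}=g_1(u_i,u_j)$. Averaging over pairs yields the stated formula. It is at least $c/D_{\max}$, which absorbs the remainder. ∎

### A.7 Proof of Theorem 4

Let $\mathbb P$ be the law of the data after a uniform pattern-preserving relabeling of $\Theta$. Define a fixed law $\mathbb Q$ as follows.

1. Draw $K$ with probability $1/\{K(K+1)\}$.
2. For each pattern, draw class proportions uniformly from the simplex, and give its users independent classes with these proportions.
3. Draw the entries of each symmetric $K\times K$ block matrix uniformly from $n^{-3}\mathbb Z\cap[-C_0^2,C_0^2]$, and generate the edges.

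Fix a partition into $K\le n$ classes and matrices $B_r$. Clipping and rounding allow us to take their entries in this grid, at the cost of a constant factor in the bound. Let $\mathbb P'$ be the law of this block model after relabeling.

Under $\mathbb Q$, each vector of class counts has probability at least $(n+1)^{-K}$ per pattern. Given the counts, the classes are uniformly arranged. Hence $\mathbb Q\ge e^{-CK^2\log n}\,\mathbb P'$. Convexity and (C1) give
$$
\mathrm{KL}(\mathbb P\|\mathbb Q)\le CK^2\log n+C\sum_r\pi_r\rho_r\|\Theta_r-B_r\|_F^2=:\Xi .
$$

Let $\kappa(t)$ be this divergence when the target is observed at rate $t$. Let $\kappa_e(t)$ be the expected divergence between the two predictive laws of $A_{1,e}$, given the other data at that rate. Differentiating in the independent inclusion probabilities and using the chain rule gives $\kappa'(t)=\sum_e\kappa_e(t)$. Thus
$$
\int_{(1-\tau)\pi_1}^{\pi_1}\sum_e\kappa_e(t)\,dt\le\Xi .
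$$

Under both predictive laws, $\{A_{1,e}-b_1'(0)\}^2$ has mean $O(\rho_1)$. By the Cauchy–Schwarz inequality, their means $p_e$ and $\widehat p_e$ differ by at most $C\sqrt{\rho_1}$ times their Hellinger distance. Hence $\mathbb E(\widehat p_e-p_e)^2\le C\rho_1\kappa_e(t)$.

The procedure draws $t$ uniformly from $[(1-\tau)\pi_1,\pi_1]$, thins the observed target pairs to rate $t$, and returns the $\mathbb Q$-predictive means $\widehat p_e$. It is label-invariant. Since $p_e$ is the posterior mean of $P_e$ under $\mathbb P$,
$$
\mathbb E(\widehat p_e-P_e)^2=\mathbb E(p_e-P_e)^2+\mathbb E(\widehat p_e-p_e)^2 .
$$
After summation and normalization, the first term is the Bayes risk at rate $t$, which is at most $\mathcal R^{\circ*}_{(1-\tau)\pi_1}(\Theta)$. The second term contributes at most $C\Xi/(\tau\pi_1\rho_1n_1^2)=C\Xi/(\tau n_1D_1)$. ∎
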